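# Max-multiflow/min-multicut just beyond series–parallel $G+H$: sharp thresholds for weak NP-hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G+H$ be the union of a support graph $G$ and a demand graph $H$. Cornaz proved that if $G+H$ has tree-width at most two, then the maximum integer multiflow equals the minimum multicut and is computable in polynomial time. We show that tractability ends there when capacities are written in binary.

The maximum integer multiflow problem is NP-hard even if $G$ is a tree and $G+H$ is planar of tree-width three. Deciding whether max-multiflow = min-multicut is NP-complete even if deleting one vertex makes $G+H$ series–parallel. For the feasibility problem the threshold is exactly one higher: it is polynomial for tree-width three, and NP-complete for tree-width four, even under the Euler condition.

## 1. Introduction

Consider an undirected *support graph* $G=(V,E)$, whose edges are called *links* and have positive integer capacities $u_e$, and a *demand graph* $H=(V,R)$. For a demand $r\in R$, let $\mathcal P_r$ be the set of paths of $G$ joining its ends. A *multiflow* gives values $f_P\ge 0$ to these paths so that

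$$\sum_{r\in R}\ \sum_{P\in\mathcal P_r:\,e\in P} f_P\le u_e\qquad\text{for all } e\in E. \tag{1}$$

We put $f(r):=\sum_{P\in\mathcal P_r}f_P$ and call $\sum_r f(r)$ the *value* of $f$. Let $\nu^*$ be the largest value of a multiflow and $\nu$ that of an integer multiflow. Let $\tau$ be the least capacity of a *multicut*, that is, of a set of links meeting all these paths. Then $\nu\le\nu^*\le\tau$. Throughout, numbers are written in binary.

Computing $\nu$ is NP-hard if $G$ is a tree [9], and also if $G+H=(V,E\cup R)$ is planar [12]. In both cases $\tau/\nu$ is bounded by a constant [9,8]. Cornaz [4] proved that $\nu=\tau$ whenever $G+H$ is series–parallel, that is, of tree-width at most two, and his reduction algorithm computes this number. Extensions within the same class appear in [5,2]. One can compute $\tau$ in polynomial time whenever $G+H$ has bounded tree-width [10].

In the *feasibility problem* we are also given amounts $d\in\mathbb Z_+^R$, and we ask for an integer multiflow with $f(r)=d_r$ for all $r$. The *cut-condition* says that no cut has more demand than capacity. The *Euler condition* says that the capacities and amounts at each vertex have an even sum. Together they imply feasibility if $G+H$ has no minor $K_5$ [17].

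Feasibility is NP-complete if only $G$ is required to be series–parallel [13]. With unit data, and hence with unary data, it is polynomial for each fixed tree-width of $G+H$ [18], although W[1]-hard in this parameter [7]. The work closest to ours is that of Bodlaender, Mannens, Oostveen, Pandey and van Leeuwen [3]. They prove NP-completeness, for binary data, with three demands and $G$ of path-width at most 18. In their instances $G+H$ therefore has tree-width at most 21.

This leaves room for an improvement of Cornaz's theorem. The equality $\nu=\tau$ fails for $K_4$, but one could hope to repair it with parity terms, as in matching theory, at least for graphs made of copies of $K_4$ glued along edges. A second motivation is the question, raised in [4], of whether theorems on feasibility can be turned into theorems on maximization.

We show that no such repair exists unless NP = coNP, and that the two problems become hard at different tree-widths.

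| Tree-width of $G+H$ | at most 2 | 3 | fixed, at least 4 |
|---|---|---|---|
| computing $\tau$ | polynomial | polynomial [10] | polynomial [10] |
| computing $\nu$ | polynomial [4] | **NP-hard** (Theorem 3.1) | NP-hard |
| deciding $\nu=\tau$ | always true [4] | **NP-complete** (Theorem 4.1) | NP-complete |
| feasibility | polynomial [4] | polynomial (Proposition 5.3) | **NP-complete** (Theorem 5.1) |

These are weak hardness results, since our capacities are exponentially large. For feasibility this is unavoidable by [18], unless P = NP. Unlike [3], we do not bound the number of demands.

We share with [3] the plan of reducing from a number problem through a chain of gadgets. The star with three demands in Section 3 is the classical example with $\nu<\tau$, see [9]. The networks of Section 4 are special flows with multipliers, whose integer version was proved hard by Sahni [15]. Our contribution is to obtain hardness at the least possible tree-width.

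Section 2 collects the tools. Sections 3, 4 and 5 treat maximization, the equality $\nu=\tau$, and feasibility. Section 6 derives two lower bounds that need no complexity assumption.

## 2. Preliminaries

### 2.1. Basics

Parallel edges are disregarded when we speak of classes of graphs. A *2-sum* of two disjoint graphs is obtained by identifying an edge of one with an edge of the other. Let $\mathcal K$ be the class of subgraphs of the graphs built from copies of $K_4$ by 2-sums. It is closed under adding a parallel edge, subdividing an edge, and gluing a $K_4$ on an edge.

Taking 2-sums preserves planarity, tree-width at most three, and the absence of any given 3-connected minor. Hence the graphs of $\mathcal K$ are planar, have tree-width at most three, and have no 3-connected minor other than $K_4$.

We also use the path decomposition of flows [16]. Take an acyclic digraph with a sink $z$ and nonnegative arc values. Suppose that at each vertex $v\ne z$ the outflow exceeds the inflow by some $s_v\ge0$. Then the arc values decompose into paths ending at $z$, a total of $s_v$ starting at each $v$. The decomposition can be chosen integer if the arc values are integer.

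### 2.2. Notation and preliminary results

All our reductions start from the following NP-complete form of Subset Sum. Given positive even integers $a_1,\dots,a_n,b$ with $b\le\sum_i a_i$, decide whether

$$\sum_{i=1}^n a_i\theta_i=b \tag{2}$$

has a solution $\theta\in\{0,1\}^n$. Note that (2) always has a solution in $[0,1]^n$. We let $M=2^k$ be the least power of two exceeding every $a_i$.

The left side of (1) is the *load* of $e$, and $e$ is *saturated* if its load is $u_e$. The next lemma is the usual complementary slackness argument.

**Lemma 2.1.** *Give the links lengths $\ell_e\ge0$, and suppose that each path of $\mathcal P_r$ has length at least $\lambda_r$. Then every multiflow satisfies*

$$\sum_{r\in R}\lambda_r f(r)\le\sum_{e\in E}\ell_eu_e .$$

*Equality holds if and only if all links of positive length are saturated and every $P\in\mathcal P_r$ with $f_P>0$ has length $\lambda_r$.*

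**Proof.** The sum of $f_P\,\ell(P)$ over all paths is at least the left side. It equals the sum over all links of length times load, which is at most the right side. The two conditions express equality in these two comparisons. $\square$

## 3. Maximum multiflow

**Theorem 3.1.** *With capacities in binary, deciding whether $\nu=\nu^*$ is NP-complete, even if $G$ is a tree and $G+H\in\mathcal K$. In particular, computing $\nu$ is NP-hard for these instances.*

In this section $G$ is a tree. Each demand thus has a single path, whose length we call the length of the demand. We shall give all demands length 4, so that maximizing the value amounts to saturating links.

The construction repeats one operation. Let $r=st$ be a demand, $c$ a positive integer and $\lambda\in\{1,2\}$. To *hang a claw of size $c$ and length $\lambda$ on $r$*, do the following:

- add three vertices $v,x,y$;
- add a link $tv$ of capacity $2c$ and links $vx,vy$ of capacity $c$, all of length $\lambda$;
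- move the end $t$ of $r$ to $v$, the demand keeping its name;
- add the demands $p=tx$, $q=ty$ and $r'=xy$.

The support graph remains a tree. In $G+H$, the edge $st$ is subdivided by $v$ and a $K_4$ is glued on $tv$, so membership in $\mathcal K$ is preserved. The length of $r$ grows by $\lambda$, and the new demands have length $2\lambda$.

Hanging a claw never changes the set of demands that use an existing link. So, whatever claws are hung later, the three new links have loads $f(r)+f(p)+f(q)$, $f(p)+f(r')$ and $f(q)+f(r')$. They are all saturated if and only if

$$f(r')=\tfrac12 f(r),\qquad f(p)=f(q)=c-\tfrac12f(r). \tag{3}$$

We treat a demand $r$ of length 2 in one of two ways.

- To *cap $r$ with size $c$*, hang on it a claw of size $c$ and length 2.
- To *lock $r$ at level 1*, cap it with size 1. To *lock $r$ at level $j\ge2$*, hang on it two claws of size $2^{j-1}$ and length 1. This creates six demands of length 2. Lock the demand $r'$ of the first claw at level $j-1$, and cap the other five with size $2^{j-2}$.

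In both cases $r$ and all the demands created end with length 4. A lock at level $j$ has $7j-6$ claws.

Say that a cap or lock *accepts* a number $\xi$ if, with $f(r)=\xi$, the demands it creates can be given nonnegative values that saturate all the links it creates. It accepts $\xi$ *integrally* if these values can be chosen integer.

**Proposition 3.2.**

(i) *A cap of size $c$ accepts exactly the numbers in $[0,2c]$, and integrally exactly the even integers among them.*

(ii) *A lock at level $j$ accepts exactly the numbers in $[0,2^j]$, and integrally exactly $0$ and $2^j$.*

We first deduce the theorem.

**Proof of Theorem 3.1.** The problem is in NP, because $\nu^*$ is computable by linear programming and an integer multiflow can be encoded by one integer flow for each demand.

Given (2), start with vertices $\rho,\sigma$ and $\alpha_i,\pi_i$ for $i=1,\dots,n$, and the following links:

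- $\sigma\rho$, of capacity $b$ and length 2;
- $\rho\alpha_i$, of capacity $a_i$ and length 0;
- $\alpha_i\pi_i$, of capacity $M$ and length 2.

Add a demand $X_i=\sigma\pi_i$ and two demands $Y_i,Z_i$ parallel to $\alpha_i\pi_i$. So far $G+H$ arises from the edge $\sigma\rho$ by adding parallel edges and subdividing, so it is in $\mathcal K$. Now cap $Y_i$ with size $(M-a_i)/2$ and lock $Z_i$ at level $k$.

The resulting instance has $O(nk)$ vertices, $G$ is a tree, $G+H\in\mathcal K$, and all demands have length 4. Put $K:=\frac14\sum_e\ell_eu_e$. By Lemma 2.1, every multiflow has value at most $K$, with equality exactly when all links other than the $\rho\alpha_i$ are saturated. Thus nonnegative values on the $X_i,Y_i,Z_i$ extend to a multiflow of value $K$ if and only if

$$\sum_i f(X_i)=b,\qquad f(X_i)\le a_i,\qquad f(X_i)+f(Y_i)+f(Z_i)=M, \tag{4}$$

and each $f(Y_i)$ and $f(Z_i)$ is accepted by its cap or lock.

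Let $\theta\in[0,1]^n$ satisfy (2). By Proposition 3.2, the values

$$f(X_i)=\theta_ia_i,\qquad f(Y_i)=\theta_i(M-a_i),\qquad f(Z_i)=(1-\theta_i)M$$

extend to a multiflow of value $K$. Hence $\nu^*=K$. If $\theta\in\{0,1\}^n$, the extension can be chosen integer.

Conversely, let $f$ be an integer multiflow of value $K$. Then $f(Z_i)\in\{0,M\}$ and $f(Y_i)\le M-a_i$. By (4), $f(Z_i)=M$ forces $f(X_i)=0$, and $f(Z_i)=0$ forces $f(X_i)=a_i$. So $\theta_i:=f(X_i)/a_i$ is a 0–1 solution of (2). $\square$

**Proof of Proposition 3.2.** Statement (i) is immediate from (3), and it gives (ii) for $j=1$.

Let $j\ge2$. By (3), the two claws of length 1 are saturated exactly when their demands $r'$ have value $\xi/2$ and their other demands have value $2^{j-1}-\xi/2$. These six values are nonnegative if and only if $0\le\xi\le2^j$. They then lie in $[0,2^{j-1}]$, so they are accepted by the five caps and, by induction, by the lock at level $j-1$.

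If $\xi$ is accepted integrally, then $\xi/2\in\{0,2^{j-1}\}$ by induction. Conversely, if $\xi\in\{0,2^j\}$, all six values belong to $\{0,2^{j-1}\}$. They are even, so the caps accept them integrally, and so does the lock. $\square$

Series–parallel graphs are therefore characterized, among classes closed under minors and 2-sums, by the existence of any efficiently checkable min–max formula for $\nu$, provided NP $\ne$ coNP.

**Corollary 3.3.** *Let $\mathcal G$ be closed under minors and 2-sums, and consider the instances with $G+H\in\mathcal G$ and capacities in binary. If all graphs of $\mathcal G$ are series–parallel, then $\nu$ is computable in polynomial time. Otherwise computing $\nu$ is NP-hard, and upper bounds on $\nu$ do not have polynomially checkable certificates unless NP = coNP.*

**Proof.** The first case is [4]. In the second, $K_4\in\mathcal G$, so $\mathcal K\subseteq\mathcal G$. Certificates for $\nu<K$ in the instances above would put Subset Sum in coNP. $\square$

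The same hardness holds for the minimum multiflow loss and minimum cut-condition problems of [4]. They ask how many units of demand must be removed to obtain feasibility and the cut-condition, respectively. When $G$ is a tree these two properties coincide. If every demand has amount $u(E)$, both optima are thus $|R|\,u(E)-\nu$.

## 4. Testing max-multiflow = min-multicut

Theorem 3.1 does not rule out an efficient test for the instances with $\nu=\tau$. We now show that one extra vertex already makes such a test hard.

**Theorem 4.1.** *With capacities in binary, deciding whether $\nu=\tau$ is NP-complete, even if $\nu^*=\tau$ and $G+H$ has a vertex whose deletion leaves a series–parallel graph.*

Such a graph has tree-width at most three. We pass through an auxiliary problem, which will serve again in Section 5.

A *halving network* is a simple digraph $(U,A)$ with heights $h:U\to\{1,2,4,\dots\}$, positive integer capacities $c_a$, and a vector $\beta\in\mathbb Z^U$, such that

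$$h(t)=2h(v)\ \text{ for each arc }(v,t),\qquad\qquad \sum_{v\in U}h(v)\beta_v=0. \tag{5}$$

Write $\delta^+(v)$ and $\delta^-(v)$ for the sets of arcs leaving and entering $v$. A *solution* is a vector $\varphi\in\mathbb R^A$ with $0\le\varphi\le c$ and

$$2\varphi(\delta^+(v))-\varphi(\delta^-(v))=\beta_v\qquad\text{for all }v\in U. \tag{6}$$

**Proposition 4.2.** *From (2) one can construct in polynomial time a halving network on $O(nk)$ vertices whose underlying graph is series–parallel and in $\mathcal K$. The network has a solution, and it has an integer solution if and only if (2) has a 0–1 solution.*

With any halving network we associate an instance as follows. Take the vertices of $U$ and a new vertex $z$.

- For each arc $a=(v,t)$, add a vertex $p_a$, links $vt$ and $p_av$ of capacity $c_a$, and demands $p_at$ and $p_az$.
- If $\beta_v>0$, add a link $vz$ of capacity $\beta_v$.
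- If $\beta_v<0$, add a vertex $q_v$, a link $q_vv$ of capacity $-\beta_v$, and a demand $q_vz$.

Let $D$ be the set of the links $p_av$ and $q_vv$. The vertices $p_a,q_v$ are leaves of $G$, and each demand has exactly one end among them. So every path of every demand contains exactly one link of $D$. In particular, $D$ is a multicut.

**Proposition 4.3.** *This instance has a multiflow of value $u(D)$ if and only if the network has a solution. The same holds for integer multiflows and integer solutions.*

**Proof of Theorem 4.1.** An integer multiflow and a multicut of equal value certify $\nu=\tau$, so the problem is in NP.

Take the instance associated with the network of Proposition 4.2. By the two propositions, $\nu^*=\tau=u(D)$, and $\nu=u(D)$ if and only if (2) has a 0–1 solution. Deleting $z$ from $G+H$ leaves the graph of the network, with a triangle glued on each edge and with some pendant edges. This graph is series–parallel. $\square$

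It remains to prove the propositions.

**Proof of Proposition 4.2.** Let $j\ge1$ and let $m$ be a positive multiple of $2^j$. An *arch of order $j$ and mass $m$* joins two vertices $v_0,v_0'$ of height 1. It consists of two directed paths $v_0v_1\dots v_j$ and $v_0'v_1'\dots v_j'$ through new vertices, which share only their last vertex $v_j=v_j'$. For $1\le i\le j$, the vertices $v_i,v_i'$ have height $2^i$ and the arcs entering them have capacity $m/2^i$. We put $\beta_{v_j}=-m/2^j$, and $\beta=0$ at the other new vertices.

The capacity constraints on the arch and the equations (6) at its new vertices hold if and only if, for some $s\in[0,m]$,

$$\varphi(v_{i-1},v_i)=\frac{s}{2^i},\qquad \varphi(v'_{i-1},v'_i)=\frac{m-s}{2^i}\qquad(1\le i\le j). \tag{7}$$

The arch then contributes $s$ to the left side of (6) at $v_0$, and $m-s$ at $v_0'$. The values (7) are integer if and only if $s$ is a multiple of $2^j$.

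Take vertices $\rho,\sigma,\pi_1,\dots,\pi_n$ of height 1, with $\beta_\rho=b$, $\beta_\sigma=nM-b$ and $\beta_{\pi_i}=M$. For each $i$ add three arches:

- one between $\pi_i$ and $\rho$, of order 1 and mass $a_i$;
- one between $\pi_i$ and $\sigma$, of order 1 and mass $M-a_i$;
- one between $\pi_i$ and $\sigma$, of order $k$ and mass $M$.

The underlying graph arises from an edge $\rho\sigma$ by adding parallel edges and subdividing. The vertices of height 1 contribute $2nM$ to the sum in (5), and each arch contributes minus its mass. The masses add up to $2nM$, so (5) holds.

Let $s_i,s_i',s_i''$ be the contributions of the three arches at $\pi_i$. The equations at the $\pi_i$ and at $\rho$ read

$$s_i+s_i'+s_i''=M,\qquad \sum_i(a_i-s_i)=b, \tag{8}$$

and they imply the equation at $\sigma$. If $\theta\in[0,1]^n$ satisfies (2), then

$$s_i=(1-\theta_i)a_i,\qquad s_i'=(1-\theta_i)(M-a_i),\qquad s_i''=\theta_iM$$

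defines a solution, which is integer if $\theta$ is.

Conversely, an integer solution has $s_i''\in\{0,M\}$. If $s_i''=M$, then $s_i=0$. If $s_i''=0$, then $s_i=a_i$, because $s_i\le a_i$ and $s_i'\le M-a_i$. So (8) gives a 0–1 solution of (2). $\square$

**Proof of Proposition 4.3.** Put $h(z)=0$, and give each $p_a$ and $q_v$ the height of its neighbour in $G$. Let the length of a link be the absolute difference of the heights of its ends. The length of a path is then at least the difference of the heights of its ends, with equality if and only if $h$ is monotone along it.

In particular, for $a=(v,t)$, the paths of both demands at $p_a$ have length at least $h(v)$. So have the paths of $q_vz$.

Let $f$ have value $u(D)$. Then $f$ saturates $D$, so with these lower bounds the two sides of Lemma 2.1 are

$$\sum_{a=(v,t)}c_ah(v)-\sum_{\beta_v<0}\beta_vh(v)\qquad\text{and}\qquad\sum_{a=(v,t)}c_ah(v)+\sum_{\beta_v>0}\beta_vh(v).$$

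They are equal by (5). Hence all links are saturated and all paths used are monotone. Every link inside $U$ joins heights in ratio 2, so the only monotone path from $p_a$ to $t$ is $p_avt$.

Put $\varphi_a:=f(p_az)\in[0,c_a]$. The link $vt$ carries $c_a-\varphi_a$ units of the demand $p_at$. Its remaining $\varphi_a$ units belong to paths descending to $z$, which traverse it from $t$ to $v$. Counting the paths to $z$ that enter and leave a vertex $v\in U$, we get

$$2\varphi(\delta^+(v))+\max\{0,-\beta_v\}=\varphi(\delta^-(v))+\max\{0,\beta_v\}. \tag{9}$$

This is (6). Moreover $\varphi$ is integer if $f$ is.

Conversely, let $\varphi$ be a solution. For each arc $a=(v,t)$, send $c_a-\varphi_a$ along $p_avt$. Orient the links of $D$ away from the $p_a$ and $q_v$, and all other links downwards. By (9), the remaining capacities form an acyclic flow to $z$, with supply $\varphi_a$ at $p_a$ and $-\beta_v$ at $q_v$. Its path decomposition completes a multiflow saturating $D$, which can be chosen integer if $\varphi$ is integer. $\square$

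## 5. Feasibility

In Section 4, the two demands at $p_a$ share $c_a$ units freely. Prescribed amounts remove this freedom. We recover it by using a $K_4$ in place of each triangle, which costs one unit of tree-width.

**Theorem 5.1.** *With data in binary, the integer multiflow feasibility problem is NP-complete, even if the Euler condition holds, a fractional multiflow meeting the demands exists, and $G+H$ has a vertex whose deletion leaves a graph of $\mathcal K$.*

Such a graph has tree-width at most four and no minor $K_6$.

Given a halving network, take again the vertices of $U$ and a new vertex $z$.

- For each arc $a=(v,t)$, add two vertices $p_a,q_a$. Add the links $tv$, $tp_a$, $tq_a$, $p_az$, $q_az$, each of capacity $2c_a$. Add the *triangle demands* $vp_a$, $vq_a$, $p_aq_a$, each of amount $c_a$.
- For $v\in U$, put $\gamma_v:=2\beta_v-2c(\delta^-(v))$. If $\gamma_v>0$, add a link $vz$ of capacity $\gamma_v$. If $\gamma_v<0$, add a demand $vz$ of amount $-\gamma_v$.

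**Proposition 5.2.** *If a multiflow meets these demands, let $\varphi_a$ be the part of the demand $vp_a$ that it routes through $z$. Then $\varphi$ is a solution of the network. Conversely, each solution yields a multiflow meeting the demands, which can be chosen integer if the solution is integer.*

**Proof of Theorem 5.1.** Membership in NP is seen as before. Apply the construction to the network of Proposition 4.2. All capacities and all $\gamma_v$ are even, and the other demands form triangles of equal amounts. So the Euler condition holds. Deleting $z$ leaves the graph of the network with a $K_4$ glued on each edge, which is in $\mathcal K$. Propositions 4.2 and 5.2 give the remaining claims. $\square$

**Proof of Proposition 5.2.** Put $h(z)=0$ and $h(p_a)=h(q_a)=h(v)$ for $a=(v,t)$, and take height differences as lengths. All lengths are positive, and every link not incident with $z$ joins heights in ratio 2.

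A path of a demand $vz$ has length at least $h(v)$, with equality only if it is descending.

Now let $xx'$ be a triangle demand of $a=(v,t)$, named so that $x\in\{p_a,q_a\}$. We claim that each of its paths has length at least $2h(v)$.

- If the path contains $z$, this is clear. Equality means that it consists of two paths descending to $z$.
- Otherwise it begins with $xt$, of length $h(v)$, and continues from $t$ to $x'$ with length at least $h(v)$. Equality forces this second part to be descending, hence a single link. The path is then $xtx'$.

Suppose that $f$ meets the demands. With these lower bounds, the right side of Lemma 2.1 minus its left side equals

$$\sum_{a=(v,t)}(10-6)\,c_ah(v)+\sum_{v\in U}\gamma_vh(v)=4\sum_{a=(v,t)}c_ah(v)-2\sum_{a=(v,t)}c_ah(t)=0,$$

by (5). So all links are saturated, and only paths attaining the bounds are used. Split the paths through $z$ at $z$. What we obtain are two-link paths $xtx'$ and paths descending to $z$.

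For $x\in\{v,p_a,q_a\}$, let $g_a(x)$ be the total amount routed through $z$ by the two triangle demands of $a$ at $x$. The link $tx$ carries $2c_a-g_a(x)$ units on two-link paths, and therefore $g_a(x)$ units on descending paths.

Let $x\in\{p_a,q_a\}$. Among the descending paths, $g_a(x)$ units start at $x$, another $g_a(x)$ arrive from $t$, and $2c_a$ leave by $xz$. Hence $g_a(p_a)=g_a(q_a)=c_a$. It follows that the demands $vp_a$, $vq_a$, $p_aq_a$ route $\varphi_a$, $\varphi_a$, $c_a-\varphi_a$ through $z$, respectively. So the links $tv,tp_a,tq_a$ carry $2\varphi_a,c_a,c_a$ descending units.

At a vertex $v\in U$, the descending paths that start or arrive balance those that leave:

$$4\varphi(\delta^+(v))+\max\{0,-\gamma_v\}=2\varphi(\delta^-(v))+2c(\delta^-(v))+\max\{0,\gamma_v\}. \tag{10}$$

By the definition of $\gamma_v$, this is (6).

Conversely, let $\varphi$ be a solution. Send $c_a-\varphi_a$ along each of $vtp_a$ and $vtq_a$, and $\varphi_a$ along $p_atq_a$. Orient all links downwards. The remaining capacities form an acyclic flow to $z$. Its supply is $c_a$ at $p_a$ and at $q_a$, and by (10) it is $2\varphi(\delta^+(v))+\max\{0,-\gamma_v\}$ at $v\in U$.

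At each vertex other than $z$, this supply is exactly the total unrouted amount of the incident demands. Decompose the flow into paths to $z$. Use them directly for the demands $vz$, and join them in pairs at $z$ for the triangle demands. Shortening the resulting walks to paths increases no load. Every step preserves integrality. $\square$

To see that four cannot be lowered to three unless P = NP, we combine Seymour's theorem with a standard parity reduction and dynamic programming.

**Proposition 5.3.** *For each fixed $\kappa$, feasibility with data in binary is decidable in polynomial time if $G+H$ has tree-width at most $\kappa$ and no minor $K_5$. This covers all instances with $G+H$ of tree-width at most three.*

**Proof.** Merge parallel links. For $J\subseteq E$, put $w^J_r=d_r$ on the demands, $w^J_e=1-u_e$ on $J$, and $w^J_e=-u_e$ on $E\setminus J$. Let $\delta(S)$ denote the cut of $G+H$ defined by $S$. We claim that the instance is feasible if and only if some $J$ satisfies

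$$w^J(\delta(v))\text{ is even for all }v\in V,\qquad w^J(\delta(S))\le0\text{ for all }S\subseteq V. \tag{11}$$

Indeed, (11) states the Euler condition and the cut-condition after the capacities in $J$ are lowered by one. So it is sufficient by [17]. Conversely, given an integer multiflow meeting the demands, let $J$ be the set of links with odd unused capacity. The multiflow respects the lowered capacities, which gives the cut-condition. The loads and amounts together form a sum of circuits of $G+H$, which gives the parities.

Take a rooted tree-decomposition of width at most $\kappa$, with $O(|V|)$ nodes, at most two children per node, and an empty root bag. Assign each edge of $G+H$ to one node whose bag contains its ends. For a node $i$ with bag $B_i$, let $V_i$ and $F_i$ be the vertices and assigned edges of its subtree.

Call $J\subseteq E\cap F_i$ *admissible* if $w^J(\delta(v)\cap F_i)$ is even for all $v\in V_i\setminus B_i$. Its *trace* consists of the parities of these numbers for $v\in B_i$, together with the table

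$$m_J(X):=\max\{w^J(\delta(S)\cap F_i):S\subseteq V_i,\ S\cap B_i=X\}\qquad(X\subseteq B_i).$$

The entries may be large, but $0\le m_J(X)-m_\emptyset(X)\le|E|$. So there are at most $2^{\kappa+1}(|E|+1)^{2^{\kappa+1}}$ traces at each node.

An admissible set restricts to admissible sets at the children. Given such restrictions, the admissibility and the trace of $J$ depend only on their traces and on which of the boundedly many links assigned to $i$ lie in $J$. Indeed, parities add up. To get $m_J(X)$, extend $X$ to the bags of the children in all ways, add the children's entries and the weight of the cut edges assigned to $i$, and take the maximum.

Hence all traces of admissible sets can be listed, from the leaves upwards, in polynomial time. Some $J$ satisfies (11) if and only if some trace at the root has $m_J(\emptyset)=0$. $\square$

## 6. Linear descriptions and denominators

Let $Q(G,H,u)$ be the convex hull of the vectors $(f(r))_{r\in R}$ over all integer multiflows $f$.

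If $G+H$ is series–parallel, the box-TDI theorem of [2] implies that the vectors $d\ge0$ satisfying the cut-condition form an integer polytope. Its integer points are feasible by [4]. So $Q$ is then a projection of the usual polynomial-size linear program for fractional multiflows. In $\mathcal K$, no small linear description exists, even with additional variables.

**Corollary 6.1.** *There are arbitrarily large instances, with $G$ a tree, $G+H\in\mathcal K$ and capacities of $O(|V|)$ bits, such that every polyhedron with linear image $Q(G,H,u)$ has $2^{\Omega(|V|^{1/8})}$ facets.*

**Proof.** By [6], there are graphs $F$ on $N$ vertices such that every polyhedron projecting onto the stable set polytope of $F$ has $2^{\Omega(\sqrt N)}$ facets. After adding a vertex adjacent to all others, we may assume that $F$ has no isolated vertex. We transfer this bound through Subset Sum, in the manner of [1,14].

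Let $e_1,\dots,e_m$ be the edges of $F$. Take an item $4^j$ for each edge $e_j$, an item $\sum_{j:\,v\in e_j}4^j$ for each vertex $v$, and $b=\sum_j4^j$. No carries occur in base 4. So the 0–1 solutions of (2), restricted to the vertex items, are exactly the incidence vectors of the stable sets of $F$.

The instance of Theorem 3.1 has $O(nk)=O(N^4)$ vertices. By the proof of that theorem, the map $d\mapsto(d_{X_i}/a_i)_i$ sends the face $\sum_rd_r=K$ of $Q$ onto the convex hull of the 0–1 solutions of (2). Hence any polyhedron projecting onto $Q$ has a face projecting onto the stable set polytope of $F$. A face has no more facets than the polyhedron itself. $\square$

Finally, if $G+H$ has tree-width at most three, then every fractionally feasible instance has a half-integer solution, by [17] applied to the doubled data. Lomonosov [11] showed that denominators are unbounded in general. They are already exponential at tree-width four.

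**Corollary 6.2.** *For each $k\ge3$ there is a fractionally feasible instance on $O(k)$ vertices, with $G+H$ of tree-width at most four and satisfying the Euler condition, in which every multiflow meeting the demands has a path $P$ with $0<f_P\le2^{2-k}$.*

**Proof.** Take the instance of Theorem 5.1 for $n=1$, $a_1=2^k-2$ and $b=2$. By Proposition 5.2, a multiflow meeting the demands gives a solution $\varphi$ of the network. In (8) we have $s_1=M-4$ and $0\le s_1'\le2$, so $2\le s_1''\le4$. By (7), some arc has $0<\varphi_a\le2^{2-k}$. This number is a sum of path values. $\square$
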